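# A SHORT PROOF OF THE ITERATION BOUND FOR KERNEL-BASED INTERIOR-POINT METHODS FOR $P_*(\kappa)$-LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lesaja and Roos bounded the number of iterations of an interior-point method for the $P_*(\kappa)$-linear complementarity problem that is based on an arbitrary eligible kernel function and starts from a strictly feasible point near the central path. We give a short, self-contained proof of their theorem, with the same kernel functions, step size, and constants. The dependence on the initial barrier parameter and the rounding of the number of outer iterations are made explicit. One Taylor estimate replaces the analysis of the step size, and the two required bounds on the barrier function follow by summing inequalities in one variable. We also obtain their small-update and large-update bounds for ten specific kernel functions from a single calculation, which uses only two of the four eligibility conditions.

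**Key words.** linear complementarity problem, $P_*(\kappa)$-matrix, interior-point method, kernel functions, descent lemma

**AMS subject classifications.** 90C33, 90C51

## 1. Introduction

Let $M\in\mathbf R^{n\times n}$ and $w\in\mathbf R^n$. The linear complementarity problem (LCP) asks for vectors $x,s\in\mathbf R^n$ with

$$s=Mx+w,\qquad xs=0,\qquad x,s\ge0, \tag{1}$$

the product $xs$ being taken componentwise.

Kojima et al. [6] introduced the $P_*(\kappa)$-matrices and developed interior-point methods (IPMs) for the corresponding LCPs. Peng, Roos, and Terlaky [11] improved the bounds for large-update methods by replacing the logarithmic barrier with self-regular barriers. Bai, El Ghami, and Roos [2] then defined the eligible kernel functions and analyzed them for linear optimization. One parametric family of these functions was applied to $P_*(\kappa)$-LCPs by Bai, Lesaja, and Roos [3]. The whole class was treated by Lesaja and Roos [8], and El Ghami and Steihaug [5] also extended the analysis of [2] to these problems.

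Other classes of kernel functions for LCPs are studied in [4, 7], and Amini and Peyghami [1] gave a simplified analysis for one family in linear optimization. Recently, Ma, Végh, and Vladu [10] improved the dependence on $\kappa$ for a method with standard Newton steps. Their result concerns a different algorithm from the one considered here.

Our aim is a simpler proof of the main result of [8], Theorem 6.3 of that paper. The original proof bounds the second derivative of a majorant of the barrier function and integrates that bound. It then identifies a worst-case iterate, solves for the largest admissible step, estimates this step by another integral, and introduces a second majorant to measure the decrease [8, Lemmas 5.4–5.7, 5.9, and 5.10]. It also imports Theorems 3.2 and 4.9 of [2], which come from constrained extremal problems in $n$ variables.

We make two changes.

First, the default step keeps the scaled variables in a region $[r,\infty)^n$ on which the Hessian of the barrier function has a known bound. Taylor's theorem then gives the required decrease with the exact constant, and the entire chain of step-size lemmas can be omitted. This is the descent lemma familiar from gradient methods. A local version with the same choice of radius appears in Li et al. [9, Lemma 3.3 and Remark 3.4]. Our observation is that it reproduces both the step size and the decrease in [8].

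Second, each of the two imported theorems is a sum of $n$ scalar inequalities, and these can be read off from the sign of a first derivative.

The remaining ingredients are standard and are credited where they occur. We prove them as well, so the argument depends only on elementary calculus and linear algebra.

Sections 2, 3, and 4 describe the problem, the method, and the kernel functions. Section 5 contains the three main estimates, and section 6 deduces the theorem. Section 7, which is not needed for the theorem, treats specific kernel functions. Section 8 concludes.

Products, quotients, square roots, and inequalities of vectors are componentwise. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf e$ for the all-ones vector.

## 2. The $P_*(\kappa)$-LCP

Throughout the paper $\kappa\ge0$ and $M$ is a $P_*(\kappa)$-matrix, which means that

$$z^TMz\ge-4\kappa\sum_{i=1}^n\max\{z_i(Mz)_i,0\}\qquad\text{for all }z\in\mathbf R^n. \tag{2}$$

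A pair $(x,s)$ is *strictly feasible* if $s=Mx+w$ and $x,s>0$. Property (2) enters only through the following standard estimate (cf. [6] and [3, Lemma 5.4]).

**LEMMA 2.1.** *If $y,y',z\in\mathbf R^n$ and $\mu>0$ satisfy $\mu\,yy'=z(Mz)$, then*

$$\|y\|^2+\|y'\|^2\le(1+2\kappa)\|y+y'\|^2.$$

*Proof.* Since $4y_iy_i'\le(y_i+y_i')^2$, property (2) gives $y^Ty'\ge-\kappa\|y+y'\|^2$. Substitute this into $\|y\|^2+\|y'\|^2=\|y+y'\|^2-2y^Ty'$. $\square$

## 3. The generic IPM

Let $\psi$ be a kernel function, as defined in section 4. For a strictly feasible pair $(x,s)$ and $\mu>0$, put

$$v:=\sqrt{\frac{xs}{\mu}},\qquad \Psi(v):=\sum_{i=1}^n\psi(v_i),\qquad \sigma:=\|\nabla\Psi(v)\|. \tag{3}$$

In the notation of [8], $\sigma=2\delta(v)$. The search direction solves

$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v). \tag{4}$$

The scaled directions $d_x:=v\Delta x/x$ and $d_s:=v\Delta s/s$ satisfy $\mu\,d_xd_s=\Delta x(M\Delta x)$. Hence (4) and Lemma 2.1 give

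$$d_x+d_s=-\nabla\Psi(v),\qquad \|d_x\|^2+\|d_s\|^2\le(1+2\kappa)\sigma^2. \tag{5}$$

With $0$ in place of $\nabla\Psi(v)$, the same estimate shows that the homogeneous system has only the zero solution. Thus the square system (4) is uniquely solvable.

A step of size $\alpha$ leads to

$$x_+=x+\alpha\Delta x=\frac xv(v+\alpha d_x),\qquad s_+=s+\alpha\Delta s=\frac sv(v+\alpha d_s).$$

If $v+\alpha d_x$ and $v+\alpha d_s$ are positive, then the new pair is strictly feasible, and $v$ becomes

$$v_+=\sqrt{(v+\alpha d_x)(v+\alpha d_s)}. \tag{6}$$

The method of [8] is as follows. The vector $v$ always refers to the current $x$, $s$, and $\mu$.

> **Algorithm.**
>
> *Input:* parameters $\tau\ge1$, $\theta\in(0,1)$, and $\varepsilon>0$, and a strictly feasible pair $(x^0,s^0)$ for which $\Psi(v)\le\tau$ at $\mu^0:=(x^0)^Ts^0/n$.
>
> Set $(x,s,\mu):=(x^0,s^0,\mu^0)$. While $n\mu\ge\varepsilon$, perform an *outer iteration*:
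>
> 1. Replace $\mu$ by $(1-\theta)\mu$.
> 2. While $\Psi(v)>\tau$, perform an *inner iteration*: solve (4) and replace $(x,s)$ by $(x_+,s_+)$, using the step size (10) below.

We denote the total number of inner iterations by $N$.

## 4. Eligible kernel functions

A *kernel function* is a three times differentiable function $\psi:(0,\infty)\to[0,\infty)$ such that $\psi(1)=\psi'(1)=0$, $\psi''>0$, and $\psi(t)\to\infty$ both as $t\downarrow0$ and as $t\to\infty$. It is *eligible* [2, 8] if

$$t\psi''(t)+\psi'(t)>0,\qquad t<1, \tag{7a}$$

$$\psi'''(t)<0,\qquad t>0, \tag{7b}$$

$$2\psi''(t)^2-\psi'(t)\psi'''(t)>0,\qquad t<1, \tag{7c}$$

$$\psi''(t)\psi'(bt)-b\psi'(t)\psi''(bt)>0,\qquad t>1,\ b>1. \tag{7d}$$

For $u,\sigma\ge0$, define $\varrho(u)\ge1$ and $\rho(\sigma)\in(0,1]$ by

$$\psi(\varrho(u))=u,\qquad \psi'(\rho(\sigma))=-2\sigma.$$

The second equation is solvable because $\psi(t)\to\infty$ forces $\psi'(t)\to-\infty$ as $t\downarrow0$. The function $\rho$ is decreasing.

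The inequality in (7a) holds automatically for $t\ge1$. So (7a) makes the second derivative of $\xi\mapsto\psi(e^\xi)$ positive, and midpoint convexity gives

$$\Psi\big(\sqrt{yy'}\big)\le\tfrac12\Psi(y)+\tfrac12\Psi(y')\qquad\text{for }y,y'>0. \tag{8}$$

Applying this inequality to (6) is an idea of [11].

## 5. Analysis of the Algorithm

### 5.1. Growth of the barrier function under a $\mu$-update

An update of $\mu$ multiplies $v$ by $b:=1/\sqrt{1-\theta}>1$. For $t\le1$ the point $bt$ lies between $t$ and $b$. Since $\psi$ is convex and nonnegative,

$$\psi(bt)\le\psi(t)+\psi(b),\qquad 0<t\le1. \tag{9}$$

The next bound is that of [2, Theorem 3.2].

**LEMMA 5.1.** *Assume (7d). If $\Psi(v)\le\tau$, then $\Psi(bv)\le n\psi\big(b\varrho(\tau/n)\big)$.*

*Proof.* Let $T=\varrho(\tau/n)>1$, $\lambda=b\psi'(bT)/\psi'(T)>1$, and $h(t)=\psi(bt)-\lambda\psi(t)$. For $t>1$,

$$h'(t)=\psi'(t)\left(\frac{b\psi'(bt)}{\psi'(t)}-\lambda\right).$$

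The bracket vanishes at $T$, and (7d) says that its derivative is negative. Thus $h(t)\le h(T)$ for $t\ge1$. For $t<1$, (9) gives $h(t)\le\psi(b)=h(1)\le h(T)$. Summing the inequalities $h(v_i)\le h(T)$ and using $n\psi(T)=\tau$, we get

$$\Psi(bv)\le n\psi(bT)+\lambda(\Psi(v)-\tau)\le n\psi(bT).\qquad\square$$

### 5.2. The default step

The default step size of [8] is

$$\alpha:=\frac1{(1+2\kappa)\psi''(\rho(\sigma))}. \tag{10}$$

The following lemma contains [8, Theorem 5.11].

**LEMMA 5.2.** *Assume (7a) and (7b). An inner iteration preserves strict feasibility, and*

$$\Psi(v)-\Psi(v_+)\ge D(\sigma):=\frac{\sigma^2}{4(1+2\kappa)\psi''(\rho(\sigma))}. \tag{11}$$

*Proof.* Let $r=\rho(\sigma)$ and $L=\psi''(r)$. By (7b), $\psi''\le L$ on $[r,\infty)$. Since $\psi'(v_i)\ge-\sigma$ and $\psi'(r)=-2\sigma$, we have $v_i\ge r$ and

$$\sigma\le\psi'(v_i)-\psi'(r)\le L(v_i-r).$$

Let $d$ be $d_x$ or $d_s$. By (5) and (10), $\alpha|d_i|\le\sigma/L\le v_i-r$. Hence $v$ and $v+\alpha d$ both lie in $[r,\infty)^n$. This proves strict feasibility, and Taylor's theorem gives

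$$\Psi(v+\alpha d)\le\Psi(v)+\alpha\nabla\Psi(v)^Td+\tfrac12L\alpha^2\|d\|^2.$$

Average over the two choices of $d$. By (6), (8), and (5),

$$\Psi(v_+)\le\Psi(v)-\tfrac12\alpha\sigma^2+\tfrac14(1+2\kappa)L\alpha^2\sigma^2=\Psi(v)-\tfrac14\alpha\sigma^2.\qquad\square$$

### 5.3. A lower bound for the gradient

To express the decrease in terms of $\Psi(v)$, we need the inequality of [2, Theorem 4.9].

**LEMMA 5.3.** *Assume (7b). If $\Psi(v)>0$, then $\sigma\ge\psi'(\varrho(\Psi(v)))$.*

*Proof.* Let $T=\varrho(\Psi(v))>1$ and $c=\psi'(T)^2/\psi(T)$. The function $h=(\psi')^2-c\psi$ vanishes at $1$ and at $T$, and

$$h'=\psi'\,(2\psi''-c).$$

The second factor is decreasing by (7b), and it vanishes at some $\xi\in(1,T)$ by Rolle's theorem. So $h$ decreases on $(0,1]$, increases on $[1,\xi]$, and decreases on $[\xi,T]$. Therefore $h\ge0$ on $(0,T]$.

Every $v_i$ lies in this interval, because $\psi(v_i)\le\Psi(v)=\psi(T)$. Summing the inequalities $h(v_i)\ge0$ gives $\sigma^2\ge c\Psi(v)=\psi'(T)^2$. $\square$

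## 6. Complexity of the Algorithm

Let $\Psi_0$ be the largest value of $\Psi(v)$ that occurs directly after a $\mu$-update, and put

$$\Lambda:=\log\frac{n\mu^0}{\varepsilon}.$$

We now prove Theorem 6.3 of [8], together with the accompanying estimate of $\Psi_0$. Hypothesis (12) is assumption (37) of that paper.

**THEOREM 6.1.** *Let $M$ be a $P_*(\kappa)$-matrix, let $\psi$ be eligible, and let $\varepsilon<n\mu^0$. Suppose that $\beta>0$ and $\gamma\in(0,1]$ satisfy*

$$\frac{\psi'(\varrho(u))^2}{4(1+2\kappa)\,\psi''\big(\rho(\psi'(\varrho(u)))\big)}\ge\beta u^{1-\gamma} \tag{12}$$

*for each value $u=\Psi(v)>\tau$ at which an inner iteration starts. Then all iterates of the Algorithm are strictly feasible, and*

$$N\le\frac{\Psi_0^\gamma}{\beta\gamma}\left\lceil\frac1\theta\log\frac{n\mu^0}{\varepsilon}\right\rceil. \tag{13}$$

*The ceiling may be omitted when $\Lambda\ge2$. Moreover,*

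$$\Psi_0\le n\psi\left(\frac{\varrho(\tau/n)}{\sqrt{1-\theta}}\right)\le\frac n2\,\psi''(1)\left(\frac{\varrho(\tau/n)}{\sqrt{1-\theta}}-1\right)^2. \tag{14}$$

*Proof.* Strict feasibility follows from Lemma 5.2. Every outer iteration begins with $\Psi(v)\le\tau$, so Lemma 5.1 gives the first inequality in (14). The second follows from Taylor's theorem and (7b).

The function $D$ is increasing. Indeed, $D(\sigma)$ is a positive constant times the value of $(\psi')^2/\psi''$ at $\rho(\sigma)$, the function $\rho$ is decreasing, and by (7c)

$$\left(\frac{(\psi')^2}{\psi''}\right)'=\frac{\psi'\,\big(2(\psi'')^2-\psi'\psi'''\big)}{(\psi'')^2}<0\qquad\text{on }(0,1).$$

Let $u$ and $u_+$ be the values of $\Psi$ before and after an inner iteration. Lemmas 5.2 and 5.3 give $u-u_+\ge D(\sigma)\ge D(\psi'(\varrho(u)))$. By (12),

$$u-u_+\ge\beta u^{1-\gamma}. \tag{15}$$

The counting is standard (cf. [11]). Concavity of $u\mapsto u^\gamma$ yields

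$$u^\gamma-u_+^\gamma\ge\gamma u^{\gamma-1}(u-u_+)\ge\beta\gamma.$$

Since $\Psi\ge0$, each outer iteration contains at most $\Psi_0^\gamma/(\beta\gamma)$ inner iterations.

The $J$th outer iteration is entered only if $(1-\theta)^{J-1}n\mu^0\ge\varepsilon$. Comparison of power series shows that $-\log(1-\theta)\ge\theta/(1-\theta/2)$, so

$$J\le\frac\Lambda\theta+1-\frac\Lambda2.$$

As $\Lambda>0$, this gives $J\le\lceil\Lambda/\theta\rceil$. For $\Lambda\ge2$ it gives $J\le\Lambda/\theta$. $\square$

*Remark 6.2.* In [8] the bound is printed as $\frac{\Psi_0^\gamma}{\theta\beta\gamma}\log\frac n\varepsilon$, which corresponds to the normalization $\mu^0=1$ and suppresses the rounding. The rounding cannot be dropped for every $\varepsilon$. For example, take $M=I$, $w=0$, $x^0=s^0=\mathbf e$, and $\theta$ such that $n\psi(b)>\tau$. Then $N\ge1$ for all $\varepsilon<n$, whereas the unrounded expression tends to zero as $\varepsilon\uparrow n$.

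## 7. Iteration bounds for specific kernel functions

### 7.1. A general bound

In [8] the quantities $\beta$, $\gamma$, and $\Psi_0$ are estimated by a scheme that is run separately for each kernel function. The next proposition does this calculation once. It requires neither (7c) nor (7d).

**PROPOSITION 7.1.** *Let $M$ be a $P_*(\kappa)$-matrix, let $\varepsilon<n\mu^0$, and let $\psi$ be a kernel function satisfying (7a) and (7b). Suppose that, for some $p\in[0,1]$, $q\ge1$, and $A>0$,*

$$t^p-t^{p-1}\le\psi'(t)\le t^p,\qquad t\ge1, \tag{16}$$

$$\psi''(t)\le A\,(1-\psi'(t))^{1+1/q},\qquad 0<t\le1. \tag{17}$$

*Then, with $\gamma=\frac{p+q}{q(1+p)}\in[\frac12,1]$,*

$$N\le288(1+2\kappa)A\left(\frac{2\tau+n\min\{1,\psi''(1)\theta^2\}}{1-\theta}\right)^{\gamma}\left\lceil\frac\Lambda\theta\right\rceil. \tag{18}$$

*Proof.* Consider an inner iteration, and put $u=\Psi(v)>1$ and $T=\varrho(u)$. Integrating the upper bound in (16) gives $T^{1+p}\ge1+u$, and in particular $T\ge\sqrt2$. By Lemma 5.3 and the lower bound in (16),

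$$\sigma\ge T^p\left(1-\frac1T\right)\ge\frac14u^{p/(1+p)}\ge\frac14.$$

Hence (17) gives $\psi''(\rho(\sigma))\le A(1+2\sigma)^{1+1/q}\le A(6\sigma)^{1+1/q}$, and

$$D(\sigma)\ge\frac{(6\sigma)^{1-1/q}}{144(1+2\kappa)A}\ge\frac{u^{1-\gamma}}{144(1+2\kappa)A}.$$

By Lemma 5.2, inequality (15) holds with $1/\beta=144(1+2\kappa)A$. The counting that follows (15) then gives (13), with $1/(\beta\gamma)\le288(1+2\kappa)A$.

It remains to bound $\Psi_0$. Taylor's formula reads

$$\psi(t)=c(t)(t-1)^2,\qquad c(t):=\int_0^1(1-\xi)\,\psi''(1+\xi(t-1))\,d\xi,$$

and $c$ is decreasing by (7b). For $t\ge1$ we therefore have

$$\psi(bt)=c(bt)\big(b(t-1)+(b-1)\big)^2\le2b^2\psi(t)+2\psi(b).$$

By (9), the same upper bound holds for $t<1$. Summation gives $\Psi_0\le2b^2\tau+2n\psi(b)$.

Finally, $2\psi(b)\le b^2$ by (16), and $2\psi(b)\le\psi''(1)(b-1)^2\le\psi''(1)b^2\theta^2$. Since $b^2=1/(1-\theta)$, we obtain (18). $\square$

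For the order estimates below, assume that $n\ge2$, $\Lambda\ge2$, and $\theta$ is bounded away from $1$. For small-update methods, where $\tau=O(1)$ and $\theta=\Theta(1/\sqrt n)$, the bound (18) gives

$$N=O\big((1+2\kappa)A(1+\psi''(1))\sqrt n\,\Lambda\big). \tag{19}$$

For large-update methods, where $\tau=O(n)$ and $\theta=\Theta(1)$, it gives

$$N=O\big((1+2\kappa)A\,n^\gamma\Lambda\big). \tag{20}$$

### 7.2. The ten kernel functions

Table 1 lists the functions of [8] by their derivatives, with the original numbering. Each is determined by $\psi_i(1)=0$.

**TABLE 1.** *An entry $E$ in the last two columns stands for $N=O((1+2\kappa)E\Lambda)$. The parameters satisfy $p\in[0,1]$ and $q>1$.*

| $i$ | $\psi_i'(t)$ | Small-update | Large-update |
|---|---|---|---|
| 1 | $t-t^{-1}$ | $\sqrt n$ | $n$ |
| 2 | $t-(q-1+t^{-q})/q$ | $q\sqrt n$ | $qn^{(q+1)/(2q)}$ |
| 3 | $t-\sinh^2(1/2)/\sinh^2(t/2)$ | $\sqrt n$ | $n^{3/4}$ |
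| 4 | $t-t^{-3}$ | $\sqrt n$ | $n^{2/3}$ |
| 5 | $t-t^{-2}e^{1/t-1}$ | $\sqrt n$ | $\sqrt n\log^2n$ |
| 6 | $t-e^{1/t-1}$ | $\sqrt n$ | $\sqrt n\log^2n$ |
| 7 | $t-t^{-q}$ | $q^2\sqrt n$ | $qn^{(q+1)/(2q)}$ |
| 8 | $1-t^{-q}$ | $q^2\sqrt n$ | $qn$ |
| 9 | $t^p-t^{-1}$ | $\sqrt n$ | $n$ |
| 10 | $t^p-t^{-q}$ | $q^2\sqrt n$ | $qn^{(p+q)/(q(1+p))}$ |

To verify the entries, write $\psi'(t)=t^p-B(t)$. There are four types of $B$, whose derivatives are listed below. In each case $B(1)=1$, $B>0$, $B'<0$, and $B''>0$. Moreover,

$$B(t)\le t^{p-1}\quad(t\ge1),\qquad -tB'(t)\ge B(t)\quad(t\le1).$$

These properties give $\psi''>0$, (7a), (7b), and (16). The last one also shows that $tB(t)$ is nonincreasing on $(0,1]$. Thus $B(t)\ge1/t$ there, and $\psi$ is a kernel function.

On $(0,1]$ we now have $1-\psi'\ge B\ge1$ and $\psi''\le1/t-B'\le B-B'$. So (17) holds with $A=1+C$ whenever $-B'\le CB^{1+1/q}$ on $(0,1]$. The following inequalities, all for $t\le1$, supply $C$.

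- **Rows 1, 4, and 7–10.** Here $B=t^{-q}$ with $q\ge1$, and $-B'=qt^{-q-1}=qB^{1+1/q}$. Also $\psi''(1)=p+q$.

- **Row 2.** Here $-B'=t^{-q-1}\le(qB)^{1+1/q}\le2qB^{1+1/q}$. Also $\psi''(1)=2$.

- **Row 3.** Here $-B'=B\coth(t/2)\le\coth(1/2)B^{3/2}$, so we take $q=2$. Also $\psi''(1)<4$.

- **Rows 5 and 6.** Here $B=t^{-m}e^{1/t-1}$ with $m=2$ or $m=0$, so $1/t\le1+\log B$. For every $q\ge1$ we have $1+\log B\le2qB^{1/(2q)}$, and hence
$$-B'=\left(\frac mt+\frac1{t^2}\right)B\le3B(1+\log B)^2\le12q^2B^{1+1/q}.$$
Also $\psi''(1)\le4$. For small updates take $q=1$. For large updates take $q=1+\log n$, which gives $n^\gamma\le\sqrt{en}$.

Substitution into (19) and (20) proves all entries of Table 1. They agree with those of [8, Table 2].

## 8. Concluding remarks

We have reproved the iteration bound of Lesaja and Roos for every eligible kernel function, with their step size and constants. The proof also shows what each assumption contributes.

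- The $P_*(\kappa)$-property is used only in Lemma 2.1, which is the sole source of the factor $1+2\kappa$.
- Conditions (7a) and (7b) give feasibility of the default step, the decrease (11), and the gradient bound. Together with (16) and (17), they suffice for every bound in Table 1.
- Conditions (7c) and (7d) are each used once, for the monotonicity of $D$ and for Lemma 5.1, respectively.

A natural question is whether the same arguments shorten the analysis of kernel-based methods over symmetric cones.
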